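# THE BAHADUR–KIEFER AND KOMLÓS–MAJOR–TUSNÁDY THEOREMS FOR RIESZ GASES

Claude

*Autonomous unpublished manuscript*

> Theorem 1A of Kiefer (1970) is extended, in probability, to $n$ points on a circle of length $n$ that repel through the periodized potential $|x|^{-s}$, for every fixed $s>0$ and every fixed temperature. The exponents change for $s<1$, the logarithm disappears at $s=1$, and only the constant changes for $s>1$. The main step is a Gaussian approximation of all order statistics to within a power of $\log n$ mean spacings.

*AMS 2020 subject classifications.* 62G30, 60F15, 60K35.

*Key words and phrases.* Bahadur–Kiefer process, quantile process, Riesz gas, strong approximation.

Consider random points $U_1,\dots,U_n$ of $(0,1)$ with order statistics $U_{1:n}\le\dots\le U_{n:n}$. For $0\le t\le1$ put $F_n(t)=n^{-1}\#\{i:U_i\le t\}$ and $Q_n(t)=U_{\lceil nt\rceil:n}$, with $U_{0:n}=0$. The empirical, quantile and Bahadur–Kiefer processes are

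$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\qquad \gamma_n(t)=n^{1/2}(Q_n(t)-t),\qquad R_n=\alpha_n+\gamma_n .$$

Write $\|\cdot\|$ for the supremum norm on $[0,1]$. For independent uniform points Kiefer (1970), following Bahadur (1966), proved that

$$\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}\to1\quad\text{in probability.}\tag{1}$$

Shorack (1982) and Deheuvels and Mason (1990) obtained the two halves of the almost sure version from strong approximations of the kind introduced by Komlós, Major and Tusnády (1975). Einmahl (1996) gave an elementary proof of the lower half. Bahadur–Kiefer results for time series can be found in Wu (2005), Csörgő, Szyszkowicz and Wang (2006) and, for sums and renewals, Csáki and Csörgő (2014).

Einmahl's argument turns on the negative dependence of multinomial counts. This suggests asking what becomes of (1) when the points actually repel. Fix $s>0$ and $\beta>0$, and from now on let $(U_1,\dots,U_n)$ have density proportional to

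$$\exp\Big(-\beta n^{-s}\sum_{i<j}g(U_i-U_j)\Big),\qquad g(x)=|x|^{-s}+\sum_{p\in\mathbb Z\setminus\{0\}}\big(|x+p|^{-s}-|p|^{-s}\big).\tag{2}$$

This is the circular Riesz gas; see Lewin (2022). Each $U_i$ is still uniform, and $\beta=0$ would give the independent sample. For $s<1$, Boursier (2021) showed that the sum of $k$ consecutive gaps fluctuates on the scale of $k^{s/2}$ mean spacings, and proved a central limit theorem. Boursier (2022) obtained the decay of correlations between gaps. These results do not determine $\|R_n\|$, which is a maximum of polynomially many increments over random windows.

We prove the following two theorems.

**THEOREM 1.** *For every fixed $s>0$ and $\beta>0$, in probability,*

$$\frac{n^{(2-s)/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{s/2}}\to\Big(\frac{(2-s)\cot(\pi s/2)}{\pi s\beta}\Big)^{1/2}\qquad\text{if }s<1,\tag{3}$$

$$n^{1/4}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}\to\beta^{-1/2}\qquad\text{if }s=1,\tag{4}$$

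$$\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}\to\sigma\qquad\text{if }s>1,\tag{5}$$

*where $\sigma=\sigma(s,\beta)\in(0,\infty)$ is the constant in (7). In each case the lim inf is almost surely at least the stated limit, however the samples for different $n$ are coupled.*

**THEOREM 2.** *For every fixed $s>0$ and $\beta>0$ there is $C_0<\infty$ with the following property. For each $n$ the sample can be coupled with a centered, stationary, $n$-periodic Gaussian sequence $(Z_i)$ so that, for every $p>0$,*

$$P\Big(\max_{1\le i\le n}\big|nU_{i:n}-i-(Z_i-Z_0)\big|>(\log n)^{C_0}\Big)=O(n^{-p}).\tag{6}$$

*Moreover, for each $\eta>0$, uniformly in $n^\eta\le L\le n^{1-\eta}$,*

$$E(Z_L-Z_0)^2\sim v(L):=\begin{cases}\dfrac{\cot(\pi s/2)}{\pi s\beta}\,L^s,&s<1,\\[2mm] L/(2\beta\log L),&s=1,\\[1mm] \sigma^2L,&s>1,\end{cases}\tag{7}$$

*for some $\sigma=\sigma(s,\beta)\in(0,\infty)$.*

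For independent points the error in (6) is of order $\log n$ [Csörgő and Révész (1978)]. For weakly dependent sums with $p$ moments, Berkes, Liu and Wu (2014) obtain $o(n^{1/p})$. We know of no earlier strong approximation for a Riesz gas. The first line of (7) is essentially due to Boursier (2021). We do not optimize $C_0$, we give no closed formula for $\sigma$, and the logarithmic gas is not covered.

Several ideas are borrowed. Convexity and weighted estimates in gap coordinates are central to Boursier's papers, and Pei (2026) also exploits the log-concavity of a single gap. The construction of $Z$ follows Eldan, Mikulincer and Zhai (2020). The passage to Theorem 1 freezes the random window on a block, as in Einmahl (1996). The new ingredient is the maximum-norm estimate (16), which treats all ranges of interaction at once. Its use of a maximum of localized $\ell^2$ norms is in the spirit of Sjöstrand (1995).

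We need the following known results. In Facts 2–5 the state space is a finite-dimensional Euclidean space.

**FACT 1** [Prékopa (1973), Borell (1974)]. Let $\nu$ have a log-concave density. Then its marginals are log-concave, and $r\mapsto\log\nu(rG)$ is concave on $(0,\infty)$ for convex $G$. A positive log-concave variable with mean 1 exceeds $x$ with probability at most $Ce^{-cx}$, where $c,C$ are absolute.

**FACT 2** [Brascamp and Lieb (1976), Bakry and Émery (1985), Otto and Villani (2000)]. Let $\nu\propto e^{-V}$ on an open convex set, with $\nabla^2V\ge \mathrm{Id}$. Then $\operatorname{Var}f\le E|\nabla f|^2$, and $\nu(|f-Ef|>x)\le2e^{-x^2/2}$ for 1-Lipschitz $f$. If the set is the whole space and $\nu'\propto e^{-V'}$ has a $C^1$ potential and finite variance, then $\nu$ and $\nu'$ have a coupling with $E|X-X'|^2\le E_{\nu'}|\nabla V-\nabla V'|^2$.

In Facts 3–5, $V$ is $C^3$ and uniformly convex on the whole space, with bounded second and third derivatives.

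**FACT 3** (Cramér–Rao). The covariance matrix of $\nu\propto e^{-V}$ is at least $(E\nabla^2V)^{-1}$.

**FACT 4** [dynamic form of Helffer and Sjöstrand (1994)]. Let $M$ be positive definite. The equation

$$dX_\tau=-M(\nabla V(X_\tau)-J)\,d\tau+(2M)^{1/2}dB_\tau,\qquad\tau\in\mathbb R,$$

has a stationary solution that is a function of the past noise, with law proportional to $e^{\langle J,x\rangle-V(x)}$. Let $\Phi(\tau,\tau')$ be the propagator of $\dot\phi=-M\nabla^2V(X_\tau)\phi$, and put $\Psi_\tau=\int_{-\infty}^\tau\Phi(\tau,\tau')M\,d\tau'$. Then $X_0$ has covariance $E\Psi_0$, and its third cumulant in the directions $J_1,J_2,J_3$ is

$$-E\int_{-\infty}^0\nabla^3V(X_\tau)\big[(\Phi(0,\tau)M)^TJ_1,\ \Psi_\tau J_2,\ \Psi_\tau J_3\big]\,d\tau.\tag{8}$$

Indeed, the flow contracts exponentially in the norm $\langle x,M^{-1}x\rangle^{1/2}$. So $X_0$ can be differentiated twice in $J$, pathwise and with deterministic bounds, and taking expectations gives both formulas.

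**FACT 5** [Eldan (2013); see El Alaoui and Montanari (2022)]. Let $u$ be centered with law proportional to $e^{-V}$, and let $Y_t=tu+B_t$ with an independent Brownian motion $B$. Let $\Gamma_t$ be the covariance matrix of the law proportional to $\exp(\langle Y_t,x\rangle-t|x|^2/2-V(x))$. Then $u=\int_0^\infty\Gamma_t\,d\tilde B_t$ for a Brownian motion $\tilde B$ in the filtration of $Y$.

**FACT 6** [Schilling, Song and Vondraček (2012), Theorem 7.3]. Let $t>0$ and let $f(w)=t/w+\int_0^\infty(w+x)^{-1}\nu(dx)$ be finite for $w>0$, where $\nu\ge0$. Then $1/f(w)=cw+\int_0^\infty(1-e^{-xw})\,\nu'(dx)$ for some $c\ge0$ and $\nu'\ge0$.

**FACT 7** [Burkholder (1973)]. A continuous martingale $X$ starting at 0 satisfies $\|X_\infty\|_{L^p}\le Cp\,\|\langle X\rangle_\infty^{1/2}\|_{L^p}$ for $p\ge2$.

**FACT 8** [Slepian (1962)]. For a centered Gaussian vector with unit variances, $P(\max_jX_j\le x)$ does not decrease when the correlations are increased.

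From here on $n$ is large, $\lambda=\log n$ and $h=\min(s,1)/2$. The constants $c,C>0$ depend only on $s$ and $\beta$, and **$\kappa$ denotes a quantity of the form $\lambda^C$**. All three may change at each occurrence. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

Vectors in $\mathbb R^n$ are regarded as $n$-periodic sequences, with the $\ell^p$ norms $|\phi|_p$ taken over one period. Let $\mathcal X$ be the subspace with sum zero, and write $|\phi|_B^2=\langle\phi,B\phi\rangle$ for a positive operator $B$. For an interval $I=\{i,\dots,i+k-1\}$ put $\phi(I)=\sum_{j\in I}\phi_j$. The letter $k$ denotes the length of $I$, and $\sum_I$ runs over $0\le i<n$ and $k\ge1$.

Let $(D\phi)_i=\phi_{i+1}-\phi_i$ and $\Omega=D^TD$. Both are invertible on $\mathcal X$. A shift-invariant operator $B$ on $\mathcal X$ has eigenvalues $B(q)$, indexed by the nonzero $q\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$. Those of $\Omega$ are $\omega(q)=2-2\cos q$. Define $A$ on $\mathcal X$ by

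$$a(x)=\beta s(s+1)x^{-s-2},\qquad|\phi|_A^2=\sum_Ia(k)\phi(I)^2,\qquad A(q)=\sum_{k\ge1}a(k)\frac{\omega(kq)}{\omega(q)}.$$

The ratio $\omega(kq)/\omega(q)$ is at most $C\min(k,1/|q|)^2$, and at least $ck^2$ when $k|q|\le\pi$. Hence

$$c|q|^{2h-1}\le A(q)\le\kappa|q|^{2h-1},\qquad\frac1n\sum_q\frac{\omega(kq)}{\omega(q)}|q|^{1-2h}\asymp k^{2h}\quad(1\le k\le n/2).\tag{9}$$

On $\mathcal X$, every $\phi(I)$ equals, up to sign, a sum over an interval of length at most $\min(k,n/2)$.

**PROOF OF (6).** *Step 1: the gaps.* Put $x_i=nU_{i:n}$ for $1\le i\le n$, and extend by $x_{i+n}=x_i+n$. Let $y_i=x_{i+1}-x_i$ and $\xi_i=y_i-1$, so that $\xi\in\mathcal X$. For fixed $k$ the numbers $\xi(I)$ add up to zero. So, up to an additive constant, the exponent in (2) is $-H(\xi)$, where

$$H(\xi)=\sum_IW_k(\xi(I)),\qquad W_k(0)=W_k'(0)=0,\quad W_k''(x)=a(k+x).$$

Let $\mu\propto e^{-H}$ on $\{\xi\in\mathcal X:\min y_i>0\}$. This law is log-concave and shift-invariant, hence centered. Given the gaps, $x_1$ ranges over $(0,y_0)$. Therefore the vector $\xi$ of the sample has law $\mu^*=y_0\,\mu$.

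By Fact 1, the density of $y_0$ under $\mu$ is $\exp(-\beta y^{-s}-\varphi(y))$ with $\varphi$ convex. Suppose that the right derivative $\varphi'(1/2)$ exceeded $\beta s2^{s+1}+4$. The logarithmic derivative of the density would then be below $-4$ on $(1/2,n)$, which forces $Ey_0\le3/4$. Since $Ey_0=1$, we conclude that $\varphi'\le C$ on $(0,1/2)$. Comparison with the points of $[1/4,1/2]$ now bounds the density by $Ce^{-\beta y^{-s}}$ for $y\le1/4$. With Jensen's inequality this gives

$$E_\mu\,a(y(I))\le a(k)\,E_\mu y_0^{-s-2}\le Ca(k).\tag{10}$$

Define

$$\mathcal I_k(\Lambda)=\{x:|x|\le\Lambda k^h,\ k+x\ge k/\Lambda\},\qquad G(\Lambda)=\{\xi\in\mathcal X:\xi(I)\in\mathcal I_k(\Lambda)\text{ for all }I\}.$$

By Fact 1, the convex and shift-invariant set $\{\max y_i<\lambda^3\}$ has negligible complement. Conditioned on this set, $\mu$ is still centered, and $\nabla^2H\ge A/\kappa$ there. By Fact 2, (9) and the bound for small gaps, we can therefore fix $\Lambda=\lambda^C$ such that $\mu(G(\Lambda/2)^c)$ is negligible. Write $G=G(\Lambda)$.

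*Step 2: truncation.* Let $\chi_k:\mathbb R\to\mathcal I_k(2\Lambda)$ be smooth, 1-Lipschitz and equal to the identity on $\mathcal I_k(\Lambda)$. Define $\hat W_k$ like $W_k$, but with $\hat W_k''(x)=a(k+\chi_k(x))$. Then, on all of $\mathbb R$,

$$a(k)/\kappa\le\hat W_k''\le\kappa a(k),\qquad|\hat W_k'''|\le\kappa a(k)/k.\tag{11}$$

Let $\hat H=\sum_I\hat W_k(\xi(I))$, and let $\hat\mu\propto e^{-\hat H}$ on all of $\mathcal X$. We claim that the total variation distance between $\mu$ and $\hat\mu$ is negligible.

The two laws are proportional on $G$, so it suffices to bound $\hat\mu(G^c)$. The function $f(r)=\log\hat\mu(rG)$ is concave. Since $G(\Lambda/2)\subset(1-1/\Lambda)G\subset G$, the difference $f(1)-f(1-1/\Lambda)$ can be computed with $\mu$ and is negligible. By concavity, so is $f(n)-f(1)$. Finally $f(n)$ is negligible by Fact 2, (9) and (11). This proves the claim.

*Step 3: splitting the Hessian.* Put $r_0=\Lambda^{s+5}$, and define $A_0$ like $A$, with $a(k+r_0)$ in place of $a(k)$. Then $A/\kappa\le A_0\le A$. As forms on $\mathcal X$ we have $\nabla^2\hat H=A_0+b$, where $b=b(\xi)$ is the symmetric $n\times n$ matrix given by

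$$\langle\phi,b\phi\rangle=\sum_Ic_I\,\phi(I)^2,\qquad c_I=\hat W_k''(\xi(I))-a(k+r_0).$$

The mean value theorem gives $|c_I|\le\kappa k^{h-s-3}$. For $k=1$ we have $c_I\ge c\Lambda^{-s-2}$. A coefficient can be negative only if $2\Lambda k^h>r_0$, and then $-c_I\le C\Lambda k^{h-s-3}$.

The intervals of length $k$ satisfy $\sum\phi(I)^2\le k^2|\phi|_2^2$, and $s-h\ge h$. Hence the negative terms total at most $C\Lambda^2r_0^{-1}|\phi|_2^2=C\Lambda^{-s-3}|\phi|_2^2$. Let $|z|_n$ be the distance from $z$ to $n\mathbb Z$, and let $\delta=h/2$. Since $\sum_kk^{2+\delta}k^{h-s-3}<\infty$, we obtain on all of $\mathbb R^n$

$$b\ge b_0\,\mathrm{Id},\qquad|b_{x,x+z}|\le\bar b(z),\qquad\sum_{z=0}^{n-1}\bar b(z)(1+|z|_n)^\delta\le b_1.\tag{12}$$

Here $b_0$, $b_1$ and $\bar b$ do not depend on $\xi$, and $1/\kappa\le b_0\le b_1\le\kappa$.

For $t\ge0$ put $A_t=A_0+t\Omega^{-1}$. Let $K$ equal $A_t^{-1}$ on $\mathcal X$ and vanish on constants. We claim that

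$$K_{xy}\le0\qquad\text{for }x\ne y.\tag{13}$$

The function $a(\cdot+r_0)$ is a Laplace transform, so $a(k+r_0)=\int_0^1z^k\,\nu(dz)$ with $\nu\ge0$. Also

$$\sum_{k\ge1}z^k\frac{\omega(kq)}{\omega(q)}=\frac{1+z}{1-z}\cdot\frac1{\omega(q)+(1-z)^2/z}.$$

For $t>0$, Fact 6 thus gives $K=c'\Omega+\int(\mathrm{Id}-e^{-x\Omega})\,\nu'(dx)$ with $c'\ge0$. The matrices $e^{-x\Omega}$ are stochastic, so (13) follows. For $t=0$, pass to the limit.

Put $\varepsilon=b_0/(2b_1^2)$ and $\Pi=\varepsilon(K+\varepsilon)^{-1}$. By (13), $\Pi$ is a symmetric stochastic matrix. We shall use Fact 4 on $\mathcal X$ with

$$V=\hat H+\tfrac t2\langle\xi,\Omega^{-1}\xi\rangle,\qquad M=\mathrm{Id}-\Pi=K(K+\varepsilon)^{-1}.$$

On $\mathcal X$ we have $M^{-1}=\mathrm{Id}+\varepsilon A_t$. Hence $A\le\kappa M^{-1}$ and $\nabla^2V=A_t+b\ge b_0M^{-1}$, so that $\Phi$ contracts $|\cdot|_{M^{-1}}$ at rate $b_0$. In particular, the bounded solution of $\dot\phi=-M(\nabla^2V\phi-J_\tau)$ satisfies

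$$|\phi|_A\le\kappa\sup_\tau|J_\tau|_M.\tag{14}$$

In this step and the next, $\kappa$ does not depend on $t$.

*Step 4: the maximum norm.* Let $b=b_\tau$ be any continuous family of symmetric matrices satisfying (12), and let $\phi\in\mathcal X$ solve $\dot\phi=-M(A_t\phi+b\phi)$. Multiplying by $K+\varepsilon$, we see that $\psi=\dot\phi+b\phi$ satisfies

$$K\psi=-(\phi+\varepsilon\dot\phi).$$

Put $r=(4b_1/b_0)^{1/\delta}$, $\rho^0_x=e^{-|x|_n/r}$ and $\rho=\Pi\rho^0$. Then

$$K\rho=\varepsilon(\rho^0-\rho)\ge-\varepsilon\rho,\qquad\rho_{x+z}\ge e^{-|z|_n/r}\rho_x,\qquad|\rho|_1\le1+2r.$$

Also $\rho_0\ge\Pi_{00}\ge1/\kappa$, because $K(q)\le1/a(1+r_0)$.

Write $\langle f,f'\rangle_\rho=\sum_x\rho_xf_xf'_x$. Since $K$ has zero row sums, (13) gives $2\psi K\psi\ge K(\psi^2)$ pointwise. Hence $2\langle\psi,K\psi\rangle_\rho\ge\langle K\rho,\psi^2\rangle\ge-\varepsilon|\psi|_\rho^2$. Substituting for $\psi$ and $K\psi$ yields

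$$\frac d{d\tau}|\phi|_\rho^2+2\langle\phi,b\phi\rangle_\rho\le\varepsilon\big(|b\phi|_\rho^2-|\dot\phi|_\rho^2\big)\le\varepsilon|b\phi|_\rho^2.\tag{15}$$

Let $\mathcal N$ be the maximum of $|\phi|_\rho$ over all translates of $\rho$. By (12), $|b\phi|_\rho\le b_1\mathcal N$. Next,

$$\langle\phi,b\phi\rangle_\rho=\langle\rho^{1/2}\phi,b\rho^{1/2}\phi\rangle+\tfrac12\sum_{x,y}b_{xy}\big(\rho_x^{1/2}-\rho_y^{1/2}\big)^2\phi_x\phi_y.$$

The square in the last sum is at most $|\rho_x-\rho_y|\le(|x-y|_n/r)^\delta(\rho_x+\rho_y)$. For each $z$ we have $\sum_x(\rho_x+\rho_{x+z})|\phi_x\phi_{x+z}|\le2\mathcal N^2$. It follows that

$$\langle\phi,b\phi\rangle_\rho\ge b_0|\phi|_\rho^2-b_1r^{-\delta}\mathcal N^2.$$

With our choices of $r$ and $\varepsilon$, (15) becomes $\frac d{d\tau}|\phi|_\rho^2\le-2b_0|\phi|_\rho^2+b_0\mathcal N^2$. This holds for every translate of $\rho$, so $\mathcal N^2$ decays at rate $b_0$. Since $\rho_0|\phi|_\infty^2\le\mathcal N^2\le|\rho|_1|\phi|_\infty^2$, the propagator from $\tau'$ to $\tau$ has norm at most $\kappa e^{-(\tau-\tau')/\kappa}$ on $(\mathcal X,|\cdot|_\infty)$.

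Finally $(\Phi(\tau,\tau')M)^T=\tilde\Phi M$, where $\tilde\Phi$ is the propagator for the time-reversed family $b$. We conclude that

$$\big|(\Phi(\tau,\tau')M)^TJ\big|_\infty\le\kappa e^{-(\tau-\tau')/\kappa}\,|MJ|_\infty,\qquad J\in\mathbb R^n.\tag{16}$$

*Step 5: the Gaussian sequence.* Let $\xi\sim\hat\mu$ and $u=D^{-1}\xi\in\mathcal X$. Apply Fact 5 and define

$$Z=\int_0^\infty(E\Gamma_t)\,d\tilde B_t.$$

This vector is centered, Gaussian and stationary. Its covariance matrix is at most that of $u$, because $(E\Gamma_t)^2\le E\Gamma_t^2$.

Fix $i$ and $t>0$. Write $Y_t=tu+t^{1/2}N$ with $N$ standard Gaussian on $\mathcal X$, and regard the $i$th column of $\Gamma_t$ as a function $F(\xi,N)$. Give a direction $\zeta=(\xi',N')$ the norm $|\zeta|=(|\xi'|_A^2+|N'|_2^2)^{1/2}$. We claim that the derivative of $F$ has, everywhere, Hilbert–Schmidt norm

$$\|dF\|_{\mathrm{HS}}\le\kappa t^{-1/2}.\tag{17}$$

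Define $J^j\in\mathcal X$ by $u_j=\langle J^j,\xi\rangle$. The $j$th coordinate of $dF(\zeta)$ is the third cumulant of a linear tilt of $e^{-V}$, in the directions $J^j$, $J^i$ and

$$J^\zeta=t\Omega^{-1}\xi'+t^{1/2}(D^T)^{-1}N'.$$

By (8), it equals

$$-E\int_{-\infty}^0\sum_I\hat W_k'''(X_\tau(I))\;p^j(I)\,w(I)\,w^\zeta(I)\,d\tau,\tag{18}$$

where $p^j=(\Phi(0,\tau)M)^TJ^j$, $w=\Psi_\tau J^i$ and $w^\zeta=\Psi_\tau J^\zeta$. We estimate these three vectors.

Since $M(q)\le\omega(q)/(\omega(q)+\varepsilon t)\le1$, we have for every $x$

$$\sum_j(MJ^j)_x^2=\frac1n\sum_q\frac{M(q)^2}{\omega(q)}\le|J^i|_M^2\le\frac1n\sum_q\frac1{\omega(q)+\varepsilon t}\le\kappa t^{-1/2}.$$

Use (14) for $w$. Use (16) for $\sum_jf_jJ^j$, and take the supremum over $|f|_2\le1$. This gives

$$|w|_A^2\le\kappa t^{-1/2},\qquad\sum_j\big(p^j(I)/k\big)^2\le\kappa e^{\tau/\kappa}t^{-1/2}\quad\text{for all }I.\tag{19}$$

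The difference $w^\zeta-\xi'$ solves the equation preceding (14) with

$$J_\tau=-\nabla^2\hat H(X_\tau)\xi'+t^{1/2}(D^T)^{-1}N'.$$

Now $0\le\nabla^2\hat H\le\kappa A\le\kappa M^{-1}$ and $tM(q)/\omega(q)\le1/\varepsilon$. Hence $|J_\tau|_M\le\kappa|\zeta|$, and so $|w^\zeta|_A\le\kappa|\zeta|$.

As an operator in $\zeta$, the integrand of (18) is therefore a product of two factors. The first is $\zeta\mapsto(a(k)^{1/2}w^\zeta(I))_I$, which has operator norm at most $\kappa$. The second has entries $a(k)^{-1/2}\hat W_k'''\,p^j(I)w(I)$. By (11) and (19), its squared Hilbert–Schmidt norm is at most

$$\kappa\sum_Ia(k)w(I)^2\sum_j\big(p^j(I)/k\big)^2\le\kappa e^{\tau/\kappa}t^{-1}.$$

Integration over $\tau$ proves (17).

In the norm $|\zeta|$, the potential of $(\xi,N)$ has Hessian at least $1/\kappa$. Apply the variance bound of Fact 2 to each coordinate of $F$, and then the tail bound to $|F-EF|_2$. We get

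$$\big\|\,|F-EF|_2\big\|_{L^p}^2\le\kappa p/t,\qquad p\ge2.$$

We use this for $n^{-4}\le t\le1$. For other $t$ we use $0\le\Gamma_t\le\min(\kappa n^2,1/t)$, which follows from Fact 2. Since $u-Z=\int(\Gamma_t-E\Gamma_t)\,d\tilde B_t$, Fact 7 and Minkowski's inequality give

$$\|u_i-Z_i\|_{L^p}\le\kappa p^{3/2}.\tag{20}$$

Taking $p=\lambda^2$, we find that $|u-Z|_\infty\le\kappa$ except with negligible probability.

*Step 6: the origin.* It remains to pass from $\mu$ to $\mu^*$. Choose a smooth concave function $l$ on $\mathbb R$ that equals $\log$ on $[1/\Lambda,\infty)$, with $0\le l'\le2\Lambda$ and bounded second and third derivatives. Put $\hat\mu^*\propto e^{l(1+\xi_0)}\hat\mu$. As $e^{l(y)}\le\max(y,1)$, Step 2 and the Cauchy–Schwarz inequality show that $\mu^*$ and $\hat\mu^*$ are at negligible total variation distance. Both give negligible mass to $G^c$.

Run the stationary diffusions of Fact 4 for $\hat\mu$ and $\hat\mu^*$ with the same noise, using the matrix $M$ for $t=0$. Their difference $\phi=X^*-X$ is stationary and solves

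$$\dot\phi=-M(A_0\phi+b_\tau\phi)+l'\,Me_0.$$

Here $e_0$ is the coordinate vector, and $b_\tau$ is the average of $b$ over the segment from $X_\tau$ to $X_\tau^*$, which satisfies (12). Since $|MJ|_\infty\le2|J|_\infty$, duality in (16) gives $|\Phi(0,\tau)Me_0|_1\le\kappa e^{\tau/\kappa}$. Integrating over $\tau<0$, we obtain $|\phi|_1\le\kappa$ almost surely.

Glue these couplings together. Outside an event of negligible probability, the partial sums of the sample's $\xi$ are within $\kappa$ of $u_i-u_0$, and $|x_0|\le y_0\le1+\Lambda$. As $x_i-i=x_0+\xi_0+\dots+\xi_{i-1}$, Step 5 yields (6). $\square$

**PROOF OF (7).** Let $S(q)$ be the eigenvalues of the covariance matrix of $\hat\mu$. Put $\varsigma_L^2=E(Z_L-Z_0)^2$ and

$$\hat V(L)=E(u_L-u_0)^2=\frac1n\sum_q\frac{\omega(Lq)}{\omega(q)}S(q).$$

By (20), $\varsigma_L=\hat V(L)^{1/2}+O(\kappa)$, so it suffices to study $\hat V$. Facts 2 and 3 give

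$$\sum_k\big(\inf\hat W_k''\big)\frac{\omega(kq)}{\omega(q)}\le\frac1{S(q)}\le\sum_k\big(E\hat W_k''(\xi(I))\big)\frac{\omega(kq)}{\omega(q)}.\tag{21}$$

By (10), (11) and Step 2, the coefficients on both sides lie between $a(k)/\kappa$ and $Ca(k)$. Hence

$$c/A(q)\le S(q)\le\kappa|q|^{1-2h},\qquad L^{2h}/\kappa\le\hat V(L)\le\kappa L^{2h}\quad(1\le L\le n/2).\tag{22}$$

*The case $s\le1$.* Recall that $\int_0^\infty(1-\cos x)x^{-1-\theta}dx=\pi/(2\Gamma(1+\theta)\sin(\pi\theta/2))$ for $0<\theta<2$. As $q\to0$,

$$A(q)\sim\frac{\pi\beta\,|q|^{s-1}}{\Gamma(s)\cos(\pi s/2)}\quad(s<1),\qquad A(q)\sim2\beta\log\frac1{|q|}\quad(s=1).$$

The coefficients in (21) are $a(k)(1+o(1))$, uniformly in $k\ge\Lambda^3$. The remaining terms total at most $C\sum_{k<\Lambda^3}k^{-s}$, which is $o(A(q))$ when $|q|\le n^{-\eta/2}$. So $S(q)\sim1/A(q)$ for these $q$. By (22), the other frequencies contribute at most $\kappa n^{\eta h}=o(v(L))$ to $\hat V(L)$.

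What is left is a Riemann sum in $x=Lq$, with mesh $2\pi L/n\to0$. Dominated convergence gives

$$\hat V(L)\sim\frac{L}{A(1/L)}\cdot\frac2\pi\int_0^\infty\frac{1-\cos x}{x^{1+s}}\,dx\sim v(L).$$

*The case $s>1$.* Use Fact 4 with $V=\hat H$, no tilt, and $M$ the identity on $\mathcal X$. Let $B_\tau$ now be the $n\times n$ matrix of the form $\sum_I\hat W_k''(X_\tau(I))\phi(I)^2$. Since $s>1$, this matrix itself satisfies bounds of the form (12), with $\delta=\min(s-1,1)/4$.

Let $\mathcal Tf$ be the bounded solution in $\mathbb R^n$ of $\dot\phi=-B_\tau\phi+f_\tau$. The operator $\mathcal T$ has norm at most $\kappa$ for $\sup_\tau|\cdot|_2$. The same holds for $\sup_\tau|\cdot|_\infty$, by Step 4 with $\rho=\rho^0$, because the left side of (15) vanishes for the homogeneous equation. Put $\chi=\mathcal T\mathbf 1$, so that $|\chi|_\infty\le\kappa$. By invariance, $E\chi_x(\tau)$ is a number $c_n$ independent of $x$ and $\tau$.

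Let $J$ be the periodic indicator of $\{0,\dots,L-1\}$, where $L\le n/2$. Fact 4 gives $\hat V(L)=E\langle J,\phi\rangle$, where $\phi\in\mathcal X$ is the bounded solution of

$$\dot\phi=-B_\tau\phi+J+\pi_\tau\mathbf 1,\qquad\pi_\tau=n^{-1}\langle\mathbf 1,B_\tau\phi-J\rangle.$$

We have $|\phi|_2\le\kappa L^{1/2}$, and so $|\pi_\tau|\le\kappa(L/n)^{1/2}$. Regarding $J$ also as a multiplication operator,

$$\phi=J\chi-\mathcal T\big((BJ-JB)\chi\big)+\mathcal T(\pi\mathbf 1).$$

By (12), $|(BJ-JB)\chi|_2\le\kappa\sum_z\bar b(z)\min(|z|_n,L)^{1/2}\le\kappa L^{1/2-\delta}$. Estimate the second term of $\phi$ in $\ell^2$ and the third in $\ell^\infty$. Let $V_n(L)$ be the variance of a sum of $L$ consecutive gaps under $\mu$, which equals $\hat V(L)+O(1)$ by Step 2. We obtain

$$V_n(L)/L=c_n+O\big(\kappa L^{-\delta}+\kappa(L/n)^{1/2}\big).\tag{23}$$

We still have to show that $c_n$ converges. Let $n/4\le m\le n/2$. Let $\hat\mu_m\propto e^{-\hat H_m}$ be the law for $m$ points built from the same functions $\hat W_k$. Steps 1 and 2 apply to it with the same $\Lambda$, so its variances are $V_m(L)+O(1)$.

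Take $\xi\sim\hat\mu$. Let $\bar\xi$ be the average of $\xi_0,\dots,\xi_{m-1}$, and let $\xi'$ be the $m$-periodic extension of $(\xi_j-\bar\xi)_{0\le j<m}$. For $0\le j<m$,

$$\partial_j\hat H(\xi)-\partial_j\hat H_m(\xi')=\sum_{I\subset\mathbb Z,\ I\ni j}\big(\hat W_k'(\xi(I))-\hat W_k'(\xi'(I))\big).$$

The intervals inside $[0,m)$ contribute at most $\kappa|\bar\xi|\sum_kk^{-s}$, which has $L^2$ norm at most $\kappa m^{-1/2}$. Any other interval has $k>k_j:=\min(j+1,m-j)$. By (22), both $\xi(I)$ and $\xi'(I)$ have $L^2$ norm at most $\kappa k^{1/2}$. These intervals thus contribute at most $\kappa k_j^{1/2-s}$ in $L^2$. Since $s>1$, the squared $L^2$ norms add up, over $j$, to at most $\kappa$.

Apply the last part of Fact 2 to $\hat\mu_m$ and the conditional law of $\xi'$ given $(\xi_j)_{m\le j<n}$, and average. As $mE\bar\xi^2\le\kappa$, we obtain $\xi''\sim\hat\mu_m$ with $E\sum_{0\le j<m}(\xi_j-\xi_j'')^2\le\kappa$. Averaging over the intervals of length $L\le m/2$ in $[0,m)$ gives

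$$\big|V_n(L)^{1/2}-V_m(L)^{1/2}\big|\le\kappa Lm^{-1/2}+C.$$

With $L=\lfloor n^{1/2}\rfloor$, (23) now yields $|c_n-c_m|\le\kappa n^{-\delta/2}$. So $c_n$ converges along the powers of 2, and hence along all integers. Call the limit $\sigma^2$. It is positive, because $A(q)\le C$ and thus $S(q)\ge c$ by (22). Now (7) follows from (23). $\square$

**PROOF OF (3)–(5).** Put $d_j=x_j-j$ and $\Delta=\max_j|d_j|$. Then $\Delta=n^{1/2}\|\alpha_n\|+O(1)$. Outside an event of negligible probability, $\xi\in G$ and the approximation in (6) holds. So, for all $i$ and $j$,

$$|d_i-d_j|\le\Lambda|i-j|^h,\qquad|d_j-(Z_j-Z_0)|\le\kappa.\tag{24}$$

If $t>0$ and $x_j\le nt<x_{j+1}$, then $n^{1/2}R_n(t)=(j-nt)+(x_{\lceil nt\rceil}-nt)$ and $nt=j+d_j+O(\kappa)$. Therefore

$$n^{1/2}\|R_n\|=\max_{0\le j<n}\big|d_{j+\lfloor d_j\rfloor}-d_j\big|+O(\kappa).\tag{25}$$

We need a lower bound for Gaussian increments. Let $n^{h/2}\le L\le n/2$, so that $\varsigma_L^2\ge L^{2h}/\kappa$. The covariance of $Z$ is at most that of $u$. By Parseval's identity and (22),

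$$\sum_{j=0}^{n-1}\operatorname{Cov}(Z_L-Z_0,\,Z_{j+L}-Z_j)^2\le\frac\kappa n\sum_q\min(L,1/|q|)^4|q|^{2-4h}\le\kappa L^{1+4h}.$$

Thus at most $\kappa L$ lags have correlation above $\lambda^{-2}$. From any set $\mathcal B$ of residues we can greedily select at least $\#\mathcal B/(\kappa L)$ indices whose increments have pairwise correlations at most $\lambda^{-2}$.

By Fact 8, compare the standardized increments with $\lambda^{-1}N+(1-\lambda^{-2})^{1/2}N_j$, where $N,N_1,N_2,\dots$ are independent standard normal variables. For either sign and $0\le x\le\lambda$ this gives

$$P\Big(\max_{j\in\mathcal B}|Z_{j\pm L}-Z_j|\le x\varsigma_L\Big)\le e^{-\lambda^2/2}+\exp\Big(-\frac{\#\mathcal B}{\kappa L}P(N>x+2)\Big).\tag{26}$$

Take all residues, $x=1$ and $L=\lfloor n/(\kappa\lambda^2)\rfloor$, with the $\kappa$ of (26). Together with (24), this shows that for some fixed $\kappa_0=\lambda^C$ we have $n^h/\kappa_0\le\Delta\le\kappa_0n^h$, except with negligible probability.

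Now set

$$\Theta=e^{\sqrt\lambda},\qquad\ell=\lfloor n^h/\Theta\rfloor,\qquad m=\lfloor n\Theta^{-2/h}\rfloor,\qquad T(L)=\big(2(1-h)v(L)\lambda\big)^{1/2}.$$

Let $\mathcal L$ be the set of multiples of $\ell$ in $[n^h/\kappa_0,\,2\kappa_0n^h]$, and cover $\{0,\dots,n-1\}$ by $\lceil n/m\rceil$ blocks of $m$ consecutive integers. There are $n^{o(1)}$ such multiples and $n^{o(1)}$ blocks. By (24), moving an index of $d$ by $O(\ell)$ changes its value by $O(\Lambda\ell^h)=o(T(L))$, uniformly in $L\in\mathcal L$. Choose $L^*\in\mathcal L$ with $\Delta+3\ell\le L^*\le\Delta+4\ell$, so that $T(L^*)\sim T(\Delta)$. Fix $\eta\in(0,1)$.

For the upper bound, fix $L\in\mathcal L$. There are $n^{1-h+o(1)}$ pairs $i,j\in\ell\mathbb Z\cap[-n,2n]$ with $|i-j|\le L$. By (7), each $Z_i-Z_j$ has variance at most $(1+o(1))v(L)$. A union bound shows that, with probability tending to 1, all these differences are at most $(1+\eta)T(L)$ in absolute value, for every $L\in\mathcal L$. Round both indices in (25) to $\ell\mathbb Z$ and take $L=L^*$. This gives

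$$n^{1/2}\|R_n\|\le(1+2\eta)\,T(\Delta)\quad\text{with probability tending to }1.\tag{27}$$

For the lower bound, use (26) with $x=(1-\eta)(2(1-h)\lambda)^{1/2}$. Here $m/(\kappa L)=n^{1-h-o(1)}$ and $P(N>x+2)=n^{-(1-\eta)^2(1-h)-o(1)}$. So, except with negligible probability,

$$\max_{j\in\mathcal B}|Z_{j\pm L}-Z_j|\ge(1-\eta-o(1))\,T(L)$$

for all blocks $\mathcal B$, all $L\in\mathcal L$ and both signs. Take a block containing a point where $|d_j|=\Delta$. On this block $d$ varies by at most $\Lambda m^h\le\ell$. Hence $j+\lfloor d_j\rfloor=j\pm L^*+O(\ell)$ throughout the block, with one fixed sign. By (24) and (25),

$$n^{1/2}\|R_n\|\ge(1-2\eta)\,T(\Delta)\quad\text{except with negligible probability.}\tag{28}$$

Insert the three forms of $v$ into (27) and (28), using $\log\Delta\sim\lambda/2$ when $s=1$. This gives (3), (4) and (5). The exceptional probabilities in (28) and in the bounds on $\Delta$ are summable, so the Borel–Cantelli lemma gives the almost sure assertion. $\square$
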